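\documentclass{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Optimality Proof for Top-Two Thompson Sampling\\ with Information-Directed Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of \citet{you2023} that \emph{top-two Thompson sampling} with \emph{information-directed selection} has asymptotically optimal expected sample complexity for Gaussian best-arm identification. We give a self-contained proof of about two pages. It computes the one-step drift of Pearson's chi-square statistic, which compares the sample counts with an optimal allocation. The proof needs no exploration lemma, no optimality conditions and no convergence of the allocation. It applies unchanged to Gaussian best-$k$-arm identification for every $k$, a case that \citet{you2023} left open, and it bounds the remainder by $O(\log^{4/5}(1/\delta))$.
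\end{abstract}

\section{Introduction}

This paper concerns the number of samples needed to find the $k$ best of $K$ Gaussian arms with error probability at most $\delta$. The case $k=1$ is best-arm identification (BAI). In each round, top-two Thompson sampling (TTTS) \citep{russo2020} uses posterior draws to nominate two arms and tosses a coin to choose between them. With a fixed bias $\beta$, the algorithm is optimal for BAI only among rules that give the best arm a fraction $\beta$ of the samples \citep{russo2020,shang2020}.

\citet{you2023} replaced the fixed coin by information-directed selection (IDS). For Gaussian arms, IDS plays each candidate with probability inversely proportional to its sample count. Their main result (Theorem~6 there) is that, for $k=1$, the resulting algorithm attains the lower bound of \citet{garivier2016} as $\delta\to0$.

Their proof has four stages. It shows that every arm is sampled at least $\sqrt{t/K}$ times after a random time, that the squared allocations asymptotically satisfy a balance equation, and that no suboptimal arm stays over-sampled relative to the best one. It then converts the resulting convergence of the allocation into a bound on the stopping time. Moments of the random times must be controlled throughout. The argument comprises twenty numbered statements. Among these, the core of the first stage is imported from \citet{shang2020}, and the last stage from \citet{qin2017}.

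\paragraph{Our contributions.}
We replace all four stages by one drift inequality. Let $N_{t,i}$ be the number of samples of arm $i$ after $t$ rounds, let $\bm p^*$ be an optimal allocation, and consider
\begin{equation}\label{eq:V}
	V_t \triangleq \sum_{i=1}^K \frac{(N_{t,i}-tp_i^*)^2}{p_i^*} = \sum_{i=1}^K \frac{N_{t,i}^2}{p_i^*}-t^2 \;\ge\; 0.
\end{equation}
Let $R_t$ be the number of rounds that $\bm p^*$ would need to collect the evidence now available on the two candidates. Under IDS, the drift of $V_t$ is $2(R_t-t)+O(1)$. Under TTTS, $R_t$ is at most $t$, up to lower-order terms. Before the algorithm stops, $R_t$ is also at most the ideal stopping time $t_\delta$, up to the same terms. So $V_t$ grows slowly until time $t_\delta$ and falls quickly afterwards. Since it cannot become negative, the algorithm must stop soon after $t_\delta$.

About $\bm p^*$, we use only that it is a maximizer with positive entries. The combinatorial structure of the optimality conditions for $k>1$ therefore plays no role, and we prove the theorem for all $k$ at no extra cost. Convergence of the allocation follows as a corollary. The only external facts used are the Gaussian tail bound and the union bound.

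\paragraph{Related work.}
The closest work is \citet{you2023}, to whom the algorithm and the theorem for $k=1$ are due. Our calculation also builds on an idea in their Appendix~A.3. There they obtain the balance equation from the increments of a difference of squared cumulative sampling probabilities, using that IDS raises the squared counts of the two candidates at the same rate. Our addition is to sum the squares with weights $1/p_i^*$, which turns that symmetry into a comparison with the optimal value.

Two other ingredients are standard. Bounding the law of the challenger by a ratio of Gaussian tails is the usual way to handle TTTS \citep{shang2020,you2023}. Our last step is the classical Foster--Lyapunov bound on a hitting time \citep[Chapter~11]{meyn2009}. Arguing directly from the fact that the algorithm has not yet stopped is also familiar from \citet{degenne2019} and \citet{jourdan2023ucb}.

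\citet{qin2023} extend the theorem for $k=1$ to unequal variances, again through convergence of the allocation, and \citet{jourdan2023eps} analyze IDS for $\varepsilon$-BAI. \citet{jourdan2023ucb} and \citet{nguyen2026} give finite-confidence bounds for top-two rules with fixed $\beta$; the former note that it is unclear how to adapt their argument to IDS. \citet{bandyopadhyay2024} prove optimality of a different top-two rule with the help of a fluid model. \citet{liu2025} use a Lyapunov function for the continuous-time limit of a Frank--Wolfe method. For $k>1$, \citet{goldberger2026} note that the IDS rules have no guarantee on the posterior error exponent, and they attain at least half of the optimal exponent with another rule. We know of no earlier analysis of a top-two algorithm based on \eqref{eq:V}.

\section{Preliminary}

\paragraph{Problem formulation.}
Let $1\le k<K$ and $[K]\triangleq\{1,\dots,K\}$. Arm $i\in[K]$ yields independent $N(\theta_i,\sigma^2)$ rewards, where $\sigma>0$ is known and $\bm\theta$ is fixed and unknown. For $\bm\vartheta\in\mathbb R^K$, let $\I(\bm\vartheta)$ be the index set of its $k$ largest entries, with ties broken arbitrarily. The target is $\I^*\triangleq\I(\bm\theta)$, and we write $\cP\triangleq\I^*\times([K]\setminus\I^*)$.

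Arm $I_t$ is played in round $t=0,1,\dots$. Before round $t$, arm $i$ has been played $N_{t,i}$ times and has sample mean $\theta_{t,i}$. We put $\bm p_t\triangleq\bm N_t/t$. The prior is uninformative and independent across arms. As usual for this improper prior, the first $K$ rounds play each arm once (see also Remark~\ref{rmk:variants}). For $t\ge K$, the posterior is
\[
	\Pi_t=\bigotimes_{i\in[K]}N\!\left(\theta_{t,i},\,\sigma^2/N_{t,i}\right).
\]

\paragraph{Problem complexity.}
For $\bm x\in(0,\infty)^K$ and $i\ne j$, define
\[
	v_{i,j}(\bm x)\triangleq\frac{\sigma^2}{x_i}+\frac{\sigma^2}{x_j}
	\quad\text{and}\quad
	C_{i,j}(\bm x)\triangleq\frac{(\theta_i-\theta_j)^2}{2v_{i,j}(\bm x)}.
\]
We extend $C_{i,j}$ continuously by setting it to $0$ when $x_ix_j=0$. With $\mathcal S_K$ the probability simplex, let
\begin{equation}\label{eq:Gamma}
	\Gamma(\bm p)\triangleq\min_{(i,j)\in\cP}C_{i,j}(\bm p)
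	\quad\text{and}\quad
	\Gamma^*\triangleq\max_{\bm p\in\mathcal S_K}\Gamma(\bm p).
\end{equation}
Fix any maximizer $\bm p^*$. When the means are distinct, $\Gamma$ is positive in the interior of $\mathcal S_K$ and zero on its boundary. Hence $\Gamma^*>0$ and $p_{\min}\triangleq\min_ip_i^*>0$.

\paragraph{TTTS with IDS.}
Algorithm~\ref{alg} is the Gaussian case of Algorithms~1--3 of \citet{you2023}. For $k=1$, line~\ref{line:pair} leaves no choice, and $i_t$ and $j_t$ are the leader and the challenger.

\begin{algorithm}[ht]
	\caption{TTTS with IDS \citep{you2023}}
	\label{alg}
	\begin{algorithmic}[1]
		\For{$t=K,K+1,\dots$}
		\State Draw $\tilde{\bm\theta}\sim\Pi_t$ and put $S_t=\I(\tilde{\bm\theta})$.
		\State Draw independent copies $\tilde{\bm\theta}'\sim\Pi_t$ until $S_t'=\I(\tilde{\bm\theta}')$ satisfies $S_t'\ne S_t$.
		\State Choose any candidates $i_t\in S_t\setminus S_t'$ and $j_t\in S_t'\setminus S_t$.\label{line:pair}
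		\State Play $I_t=i_t$ with probability $N_{t,j_t}/(N_{t,i_t}+N_{t,j_t})$, and $I_t=j_t$ otherwise.
		\EndFor
	\end{algorithmic}
\end{algorithm}

\paragraph{Stopping and recommendation rule.}
Let $\hat\I_t\triangleq\I(\bm\theta_t)$. The Chernoff rule stops at
\begin{equation}\label{eq:stop}
	\tau_\delta\triangleq\inf\{t\ge K: Z_t>\gamma(t,\delta)\},
	\quad\text{where}\quad
	Z_t\triangleq\min_{i\in\hat\I_t,\,j\notin\hat\I_t}\frac{(\theta_{t,i}-\theta_{t,j})^2}{2v_{i,j}(\bm N_t)},
\end{equation}
and recommends $\hat\I_{\tau_\delta}$. The sampling rule does not depend on $\delta$, so we let it run forever.

\section{Optimality for Gaussian best-\texorpdfstring{$k$}{k}-arm identification}\label{sec:main}

\begin{theorem}[Fixed-confidence optimality]\label{thm:main}
	Let $1\le k<K$, and let the entries of $\bm\theta$ be distinct. Fix $C>0$ and $\alpha>1$, and use the stopping rule \eqref{eq:stop} with $\gamma(t,\delta)=\log(Ct^\alpha/\delta)$. Under TTTS with IDS, as $\delta\to0$,
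	\[
		\E_{\bm\theta}[\tau_\delta]\le\frac{\log(1/\delta)}{\Gamma^*}+O\!\left(\log^{4/5}(1/\delta)\right).
	\]
	In particular,
	\[
		\limsup_{\delta\to0}\frac{\E_{\bm\theta}[\tau_\delta]}{\log(1/\delta)}\le\frac1{\Gamma^*}.
	\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. For $k=1$ and $C=C(\alpha,K)$ as in \citet[Proposition~12]{garivier2016}, the second display is Theorem~6 of \citet{you2023}. The implied constant in the first display depends on $\bm\theta,\sigma,K,k,C$ and $\alpha$. We have not optimized the exponent $4/5$.

\begin{remark}[The bound is optimal for every $k$]
	An algorithm is $\delta$-correct if it stops with a wrong answer with probability at most $\delta$ on every instance with a unique top set. No $\delta$-correct algorithm has a leading constant below $1/\Gamma^*$ \citep[Theorem~1]{you2023}. Correctness depends only on the threshold, and for $k=1$ it is the subject of the proposition of \citet{garivier2016} just cited. Proposition~\ref{prop:correct} in Appendix~\ref{app:support} gives values of $C$ and $\alpha$ that are valid for every $k$. None of these facts is used to prove Theorem~\ref{thm:main}.
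\end{remark}

The same drift inequality gives convergence of the allocation, and with it the posterior error exponent studied by \citet{russo2020}. The proof is in Appendix~\ref{app:support}.

\begin{corollary}[Convergence to the optimal allocation]\label{cor:allocation}
	In the setting of Theorem~\ref{thm:main}, $\E_{\bm\theta}\|\bm p_t-\bm p^*\|_2^2=O(t^{-2/5})$. Moreover, almost surely,
	\[
		\bm p_t\to\bm p^*
		\quad\text{and}\quad
		-\frac1t\log\Pi_t\big(\I(\bm\vartheta)\ne\I^*\big)\to\Gamma^*.
	\]
\end{corollary}

\section{Conclusion}

For Gaussian rewards, IDS makes the chi-square statistic \eqref{eq:V} a Lyapunov function, up to lower-order terms. This gives the optimality of TTTS with IDS for every $k$. Two limitations of the original theorem remain. We assume distinct means, which serve to control the rounds in which the first posterior draw has the wrong top set. We also assume Gaussian rewards, on which the exact drift computation relies.

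\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Preliminary}

Throughout, $t\ge K$. The positive constants $c,c_1,c_2$ depend on neither $t$ nor $\delta$, and $c$ may change from line to line. Let $\cH_t$ be the $\sigma$-algebra generated by everything before round $t$. Let $\cG_t\supset\cH_t$ also contain the posterior draws and the candidates of round $t$, but not its coin toss. We realize the rewards of each arm as an i.i.d.\ sequence that is read in order.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $x,r\ge0$ we have $\varphi(x+r)\le e^{-r^2/2}\varphi(x)$. Integrating over $x\ge d$ gives
\begin{equation}\label{eq:tail}
	\Phi(-d-r)\le e^{-r^2/2}\,\Phi(-d),\qquad d,r\ge0.
\end{equation}

\subsection{Proof outline}

Since the means are distinct, $C_{a,b}(\bm p^*)>0$ for all $a\ne b$. We may therefore define
\[
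	R_t\triangleq\frac{C_{i_t,j_t}(\bm N_t)}{C_{i_t,j_t}(\bm p^*)}.
\]
Lemma~\ref{lem:drift} bounds the drift of $V_t$ in terms of $R_t$, using only the coin. Lemma~\ref{lem:candidates} bounds $R_t$, using only the way the candidates are drawn. Appendix~\ref{app:finish} sums the drift up to the stopping time.

\subsection{Drift under IDS}

\begin{lemma}[Drift]\label{lem:drift}
	We have $R_t\le t/p_{\min}$ and
	\[
		\E[V_{t+1}-V_t\mid\cG_t]\le2(R_t-t)+1/p_{\min}.
	\]
\end{lemma}

\begin{proof}
	Write $(i,j)=(i_t,j_t)$. IDS plays $a\in\{i,j\}$ with probability $(\sigma^2/N_{t,a})/v_{i,j}(\bm N_t)$. Hence
	\[
		\E\left[\frac{N_{t,I_t}}{p^*_{I_t}}\,\middle|\,\cG_t\right]
		=\frac{\sigma^2/p_i^*+\sigma^2/p_j^*}{v_{i,j}(\bm N_t)}
		=\frac{v_{i,j}(\bm p^*)}{v_{i,j}(\bm N_t)}=R_t.
	\]
	The first claim follows from $N_{t,I_t}\le t$. The second follows because, by \eqref{eq:V},
	\[
		V_{t+1}-V_t=\frac{2N_{t,I_t}+1}{p^*_{I_t}}-2t-1.\qedhere
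	\]
\end{proof}

\subsection{The candidates under TTTS}

\begin{lemma}[Evidence on the candidates]\label{lem:candidates}
	There are events $\cE_t\in\cG_t$, not depending on $\delta$, such that $\sum_{t\ge K}t\,\Prob(\cE_t^c)<\infty$ and
	\[
		R_t\le\min\{t,\,Z_t/\Gamma^*\}+c\,t^{3/5}\quad\text{on }\cE_t.
	\]
\end{lemma}

\begin{proof}
	Fix $t$ and put $r\triangleq t^{1/10}$. For arms $a\ne b$ and $k$-element sets $S\subset[K]$, define
	\[
		z_{a,b}\triangleq\frac{\theta_a-\theta_b}{\sqrt{v_{a,b}(\bm N_t)}},\qquad
		\hat z_{a,b}\triangleq\frac{\theta_{t,a}-\theta_{t,b}}{\sqrt{v_{a,b}(\bm N_t)}},\qquad
		D(S)\triangleq\Big(\min_{a\in S,\,b\notin S}\hat z_{a,b}\Big)^+.
	\]
	Note that $z_{a,b}^2=2C_{a,b}(\bm N_t)$ and $\Pi_t(\vartheta_a\ge\vartheta_b)=\Phi(\hat z_{a,b})$. Let $\cE_t$ be the event that
	\[
		\text{(i)}\ \ |\hat z_{a,b}-z_{a,b}|\le r\ \text{ for all }a\ne b,
		\qquad\text{and}\qquad
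		\text{(ii)}\ \ |\hat z_{i_t,j_t}|\le D(S_t)+r.
	\]

	\emph{Probability of (i).} Since $\sigma^2/N_{t,a}\le v_{a,b}(\bm N_t)$, condition (i) holds whenever $|\theta_{t,a}-\theta_a|\le r\sigma/(2\sqrt{N_{t,a}})$ for all $a$. By a union bound over the arms and the at most $t$ values of $N_{t,a}$, it fails with probability at most $2Kte^{-r^2/8}$.

	\emph{Probability of (ii).} Fix $S$, $i\in S$ and $j\notin S$. Given $\cH_t$, the event $S_t=S$ requires $\tilde\theta_i\ge\tilde\theta_j$, so it has probability at most $\Phi(\hat z_{i,j})$. Given also $S_t=S$, the accepted draw $\tilde{\bm\theta}'$ has law $\Pi_t$ conditioned on $\I(\bm\vartheta)\ne S$, and
	\[
		\Pi_t\big(\I(\bm\vartheta)\ne S\big)\ge\max_{a\in S,\,b\notin S}\Phi(-\hat z_{a,b})\ge\Phi(-D(S)).
	\]
	The pair $(i,j)$ can be chosen only if $\tilde\theta'_j\ge\tilde\theta'_i$. Therefore
	\[
		\Prob\big(S_t=S,\ (i_t,j_t)=(i,j)\mid\cH_t\big)
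		\le\frac{\Phi(\hat z_{i,j})\,\Phi(-\hat z_{i,j})}{\Phi(-D(S))}
		\le\frac{\Phi(-|\hat z_{i,j}|)}{\Phi(-D(S))}.
	\]
	If $|\hat z_{i,j}|>D(S)+r$, this is at most $e^{-r^2/2}$ by \eqref{eq:tail}. Summing over the triples $(S,i,j)$ shows that (ii) fails with probability at most $2^KK^2e^{-r^2/2}$. As $r^2=t^{1/5}$, the two bounds give $\sum_tt\,\Prob(\cE_t^c)<\infty$.

	\emph{The bound on $R_t$.} On $\cE_t$ we have $|z_{i_t,j_t}|\le D(S_t)+2r$, that is,
	\begin{equation}\label{eq:R}
		R_t\le\frac{(D(S_t)+2r)^2}{2C_{i_t,j_t}(\bm p^*)}.
	\end{equation}
	Put $m\triangleq\min\{t,Z_t/\Gamma^*\}\in[0,t]$. There are two cases.
	\begin{enumerate}
		\item Suppose $S_t\ne\I^*$. Take $a\in S_t\setminus\I^*$ and $b\in\I^*\setminus S_t$. Then $z_{a,b}<0$, so $D(S_t)\le r$ by (i). Now \eqref{eq:R} gives $R_t\le cr^2\le m+ct^{3/5}$.

		\item Suppose $S_t=\I^*$. Then $(i_t,j_t)\in\cP$, so $C_{i_t,j_t}(\bm p^*)\ge\Gamma^*$. By (i) and \eqref{eq:Gamma},
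		\[
			D(\I^*)\le\min_{(a,b)\in\cP}z_{a,b}+r=\sqrt{2t\,\Gamma(\bm p_t)}+r\le\sqrt{2t\,\Gamma^*}+r.
		\]
		Also $D(\I^*)\le\sqrt{2Z_t}$, because if $D(\I^*)>0$ then $\hat\I_t=\I^*$ and equality holds. Together these give $D(\I^*)\le\sqrt{2m\Gamma^*}+r$. Now \eqref{eq:R} gives
		\[
			R_t\le\Big(\sqrt m+\frac{3r}{\sqrt{2\Gamma^*}}\Big)^2\le m+c\,(r\sqrt t+r^2)\le m+c\,t^{3/5}.\qedhere
		\]
	\end{enumerate}
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}\label{app:finish}

Let $t_\delta\triangleq\log(1/\delta)/\Gamma^*$. On the event $\{\tau_\delta>t\}\in\cH_t$, we have $Z_t/\Gamma^*\le\gamma(t,\delta)/\Gamma^*\le t_\delta+ct^{3/5}$. Apply Lemma~\ref{lem:drift}, bounding $R_t$ by Lemma~\ref{lem:candidates} on $\cE_t$ and by $t/p_{\min}$ on $\cE_t^c$. For some $c_1\ge1$, this gives
\begin{equation}\label{eq:drift}
	\E[V_{t+1}-V_t\mid\cG_t]\le g(t)+c_1t\,\one(\cE_t^c)\quad\text{on }\{\tau_\delta>t\},
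\end{equation}
where $g(t)\triangleq c_1t^{3/5}-2(t-t_\delta)^+$.

Put $w\triangleq t_\delta^{4/5}$ and $u\triangleq\lceil t_\delta+w\rceil$. Take $\delta$ so small that $u\ge K$ and $w\ge(2c_1)^4$. For $t<u$, we have $g(t)\le c_1u^{3/5}$. For $t\ge u$, we have $g(t)\le-w$. To see this, let $x\triangleq t-t_\delta\ge w$. Then $t=w^{5/4}+x\le2x^{5/4}$, so $c_1t^{3/5}\le2c_1x^{3/4}\le x$ and $g(t)\le-x\le-w$.

For any integer $n>u$, the nonnegativity of $V$ and \eqref{eq:drift} now yield
\begin{align*}
	0\le\E[V_{\tau_\delta\wedge n}]
	&=V_K+\sum_{t=K}^{n-1}\E\big[\one(\tau_\delta>t)(V_{t+1}-V_t)\big]\\
	&\le c_2+c_1u^{8/5}-w\sum_{t=u}^{n-1}\Prob(\tau_\delta>t),
\end{align*}
where $c_2\triangleq V_K+c_1\sum_{t\ge K}t\,\Prob(\cE_t^c)<\infty$. Letting $n\to\infty$, we conclude that
\[
	\E[\tau_\delta]\le u+\sum_{t\ge u}\Prob(\tau_\delta>t)\le u+\frac{c_2+c_1u^{8/5}}{w}=t_\delta+O\big(t_\delta^{4/5}\big).
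\]
This proves Theorem~\ref{thm:main}. \qed

\begin{remark}[Unequal variances and other initializations]\label{rmk:variants}
	For known variances $\sigma_i^2$, put $v_{i,j}(\bm x)=\sigma_i^2/x_i+\sigma_j^2/x_j$. The IDS rule of \citet{qin2023} then plays $a\in\{i,j\}$ with probability $(\sigma_a^2/N_{t,a})/v_{i,j}(\bm N_t)$, and the proof is unchanged.

	Outside $\cE_t$, we need only the bound $V_{t+1}-V_t\le(2t+1)/p_{\min}-2t$, which holds whichever arm is played. So the initial round robin may be replaced by any phase that samples every arm and ends at a stopping time $T_0$ with $\E[T_0^2]<\infty$. It suffices to intersect $\cE_t$ with $\{T_0\le t\}$.
\end{remark}

\section{Supporting results for Section \ref{sec:main}}\label{app:support}

\subsection{Proof of Corollary \ref{cor:allocation}}

Lemmas~\ref{lem:drift} and~\ref{lem:candidates} give $\E[V_{t+1}-V_t]\le ct^{3/5}+ct\,\Prob(\cE_t^c)$ for all $t\ge K$, so $\E[V_t]=O(t^{8/5})$. The first claim follows from $\|\bm p_t-\bm p^*\|_2^2\le V_t/t^2$.

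The bound $O(t^{-2/5})$ is summable along $t=n^3$, so $\bm p_{n^3}\to\bm p^*$ almost surely. The counts are nondecreasing and $(n+1)^3/n^3\to1$. Hence $\bm p_t\to\bm p^*$ almost surely.

Finally, let $y_t$ be the value of $\min_{(a,b)\in\cP}\hat z_{a,b}$ at time $t$. By the Borel--Cantelli lemma, almost surely $\cE_t$ holds for all large $t$. For such $t$ we have $|y_t-\sqrt{2t\,\Gamma(\bm p_t)}|\le t^{1/10}$, so $y_t/\sqrt{t}\to\sqrt{2\Gamma^*}$. The last claim follows from
\[
	\Phi(-y_t)\le\Pi_t\big(\I(\bm\vartheta)\ne\I^*\big)\le K^2\Phi(-y_t)
\]
and the fact that $\log\Phi(-y)\sim-y^2/2$ as $y\to\infty$. \qed

\subsection{Stopping rule for best-\texorpdfstring{$k$}{k}-arm identification}

For completeness, we record a standard union bound.

\begin{proposition}[Correctness]\label{prop:correct}
	Let $\alpha>2$, $C\ge K^2\sum_{s\ge2}s^{1-\alpha}$ and $\delta\in(0,1)$. With $\gamma(t,\delta)=\log(Ct^\alpha/\delta)$, the stopping rule \eqref{eq:stop} is $\delta$-correct for every $k$ and every sampling rule.
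\end{proposition}

\begin{proof}
	Suppose that the algorithm stops at time $t$ with $\hat\I_t\ne\I^*$. Take $a\in\hat\I_t\setminus\I^*$ and $b\in\I^*\setminus\hat\I_t$, and put $n=N_{t,a}$ and $n'=N_{t,b}$. Since $z_{a,b}<0$ and $n+n'\le t$,
	\[
		\hat z_{a,b}-z_{a,b}>\sqrt{2Z_t}>\sqrt{2\gamma(n+n',\delta)}.
	\]
	For fixed $(a,b,n,n')$, the left side is a standard normal variable formed from the first $n$ rewards of arm $a$ and the first $n'$ rewards of arm $b$. The error probability is therefore at most
	\[
		K^2\sum_{n,n'\ge1}\frac{\delta}{C(n+n')^\alpha}\le\frac{K^2\delta}{C}\sum_{s\ge2}s^{1-\alpha}\le\delta.\qedhere
	\]
\end{proof}

\end{document}
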